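\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf AN EXACT CRITERION FOR THE UNIFORM\\[2mm]
CENTRAL LIMIT THEOREM FOR MARTINGALES.}

\vspace{6mm}
{\sc Abstract.}
\end{center}

Let $(X,d)$ be a compact metric space. Let $\psi$ be a non-decreasing function on $[2,B)$, $2<B\le\infty$, with $\log\psi(p)$ convex in $1/p$. We consider martingale difference fields with bounded variances whose increments have $L_p$ norms at most $\psi(p)d$. We prove that their normalized sums are always tight in $C(X)$ if and only if the same is true of the family of \emph{all} random fields that vanish at a fixed point and have increments at most $\sqrt p\,\psi(p)d$ in $L_p$. If $B=\infty$ and $\psi$ grows at most doubly exponentially, this is equivalent to a majorizing measure condition. If $B=\infty$ and $\psi$ is unbounded, the criterion is necessary already for stationary ergodic sequences.

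This replaces a sufficient entropy condition of L.~Sirota by a necessary and sufficient one. It also shows that the entropy exponent $(2+q)/(2q)$ for $\psi(p)=p^{1/q}$, whose optimality Sirota left open, cannot be lowered.

\section{Notation. Statement of the problem.}

We use the following objects.

{\bf A.} $(X,d)$ is a compact metric space of diameter $D>0$ with a marked point $x_0$. Its closed balls are $\cB(x,\eps)$, and $N(\eps)$ is the least number of such balls covering $X$. The norm of $C(X)$ is $\|\cdot\|$, the modulus of continuity is $w(f,\delta)$, and $\osc_Ff=\max_Ff-\min_Ff$.

{\bf B.} $\psi:[2,B)\to[1,\infty)$, where $2<B\le\infty$, is non-decreasing, $\psi(2)=1$, and $\log\psi(p)$ is a convex function of $1/p$. \emph{These assumptions are in force throughout.} Up to a constant factor they hold for any supremum of $L_p$ norms, in particular for the natural function of \cite{Sir}. We put
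$$
\Psi(p)=\sqrt p\,\psi(p).
$$

{\bf C.} We write $|Z|_p=(\E|Z|^p)^{1/p}$, and $\|Z\|_\psi=\sup_{2\le p<B}|Z|_p/\psi(p)$ for the Grand Lebesgue norm. For a random field $Y$ and a random semi-distance $\rho$ on $X$,
$$
[Y]_\psi=\sup_{x\ne z}\frac{\|Y(x)-Y(z)\|_\psi}{d(x,z)},\qquad
[\rho]_\psi=\sup_{x\ne z}\frac{\|\rho(x,z)\|_\psi}{d(x,z)},
$$
and likewise with $\Psi$ in place of $\psi$. We call $Y$ or $\rho$ \emph{simple} if it takes finitely many values, each with positive probability. In that case a finite bracket implies that the paths of $Y$ are Lipschitz, respectively that $\rho\le Ld$ for a constant $L$.

{\bf D.} $\cM(\psi)$ is the class of sequences of random fields $\xi_1,\xi_2,\dots$ with three properties. For each $x$ the $\xi_k(x)$ are martingale differences (m.d.) relative to a common filtration. Next, $\sup_nn^{-1}\sum_{k\le n}\E\xi_k(x_0)^2<\infty$. Finally,
$$
\frac1n\sum_{k=1}^n|\xi_k(x)-\xi_k(z)|_p^2\le\psi(p)^2d(x,z)^2
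\qquad(n\ge1,\ 2\le p<B,\ x,z\in X). \eqno(1.1)
$$
We put $\eta_n=n^{-1/2}\sum_{k\le n}\xi_k$. The sequence \emph{satisfies the CLT} if $\eta_n$ converges in law in $C(X)$ to a Gaussian element, possibly degenerate.

{\bf Definition 1.1.} The space $X$ is \emph{$\Psi$-regular} if every random field $Y$ with $Y(x_0)=0$ and $[Y]_\Psi\le1$ has a continuous modification, and the laws of all these fields form a tight family in $C(X)$.

The main theorem of Sirota \cite[Theorem 2.1]{Sir} says that $(\eta_n)$ is tight if
$$
\int_0^D\ \inf_{p}\ (2N(\eps))^{1/p}\,\frac{p}{\log p}\,\psi(p)\ d\eps<\infty. \eqno(1.2)
$$
There $d$ is the natural distance of the sequence, for which (1.1) holds. (One identifies points at distance zero and completes $X$.) For $\psi(p)\asymp p^{1/q}$, Theorem 2.2 of \cite{Sir} requires $\int_0^D(\log N(\eps))^{(2+q)/(2q)}d\eps<\infty$, and the best exponent is left open.

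{\bf The problem is to find all spaces $X$ on which $(\eta_n)$ is tight for every sequence in $\cM(\psi)$.} We prove the following.

\begin{itemize}
\item These are exactly the $\Psi$-regular spaces (Theorem 3.1). No growth or doubling condition on $\psi$ or $X$ is needed. The corresponding maximal inequality is two-sided, with absolute constants (Theorem 2.1).
\item In (1.2) the factor $p/\log p$ can be replaced by $\sqrt p$, and the result is the best possible entropy condition for each $\psi$. If $B=\infty$ and $\psi(p)\le\exp(e^{\sigma p})$ for some $\sigma$, a majorizing measure condition is necessary and sufficient (Theorem 4.1).
\item The exponent $(2+q)/(2q)$ is exact, even for stationary ergodic sequences with a continuous Gaussian limit (Example 4.1).
\end{itemize}

For independent summands the CLT in $C(X)$ goes back to \cite{JM}, \cite{Hei}; see \cite{LT}, and \cite{KU} for recent moment criteria. Uniform CLTs for martingales under bracketing or uniform entropy conditions are in \cite{Nis}, \cite{BJL}. High-dimensional normal approximation for martingales is studied in \cite{SS}.

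The sufficiency half of our results combines known tools. Rio's inequality \cite{Rio} states that $|\sum\zeta_k|_p^2\le(p-1)\sum|\zeta_k|_p^2$ for m.d.\ $\zeta_k$ and $p\ge2$. Hence
$$
[\eta_n]_\Psi\le1\quad\mbox{for every sequence in }\cM(\psi), \eqno(1.3)
$$
and chaining applies. For \emph{arbitrary} processes with Orlicz-bounded increments, majorizing measures are sufficient for boundedness, and they are necessary under growth conditions; this is due to Fernique, Talagrand \cite{T90} and Bednorz \cite{Bed06}. Section 4 adapts their arguments to our norms. For \emph{one} real martingale with exponential-type moments, the loss in the tail is known to be unavoidable \cite{LV}, \cite{FGL}. From those examples we borrow the device of multiplying independent signs by a slowly changing random scale.

The new part is the converse to (1.3) in Sections 2 and 3: on every $X$, martingales with $\psi$-bounded increments are as irregular as arbitrary fields with $\Psi$-bounded increments. Its proof uses no geometric description of the latter.

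\section{Maximal inequality in terms of random distances.}

The letters $c,C$ denote positive absolute constants. For a finite $F\subset X$ and a semi-distance $\rho$ let
$$
\gamma_2(F,\rho)=\min\ \max_{x\in F}\sum_{k\ge0}2^{k/2}\rho(x,U_k),
$$
where the minimum is over non-empty $U_k\subset F$ with $|U_0|=1$ and $|U_k|\le2^{2^k}$. Note that $\diam(F,\rho)\le2\gamma_2(F,\rho)$. We use two theorems of Talagrand \cite{T87}; see also \cite[\S1.1.1]{MN}, and \cite{T01} for the equivalence of the definitions of $\gamma_2$.

(T1) A centered Gaussian vector $(G_x)_{x\in U}$ with $d_G(x,z)=|G_x-G_z|_2$ satisfies $\E\max_UG\ge c\gamma_2(U,d_G)$.

(T2) Every finite metric space $(F,\rho)$ has a subset $U$ carrying an ultrametric $u$ such that $u\le\rho\le Cu$ on $U$ and $\gamma_2(U,\rho)\ge c\gamma_2(F,\rho)$.

{\bf Lemma 2.1.} {\it There is an absolute constant $c_0>0$ with the following property. For every semi-distance $\rho$ on $X$ and finite $F\subset X$ there is a simple symmetric field $\phi$ with $\phi(x_0)=0$ and $|\phi(x)-\phi(z)|\le\rho(x,z)$ on $X$, whose independent copies satisfy, for all large $n$,}
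$$
\Pp\Big(\osc_F\ n^{-1/2}\sum_{k\le n}\phi_k\ \ge\ c_0\gamma_2(F,\rho)\Big)\ge c_0. \eqno(2.1)
$$

{\bf Proof.} We may assume $\gamma_2(F,\rho)>0$. Identify points at distance zero and take $U,u$ from (T2). Choose $k_0,k_1$ so that all non-zero values of $u$ lie in $(2^{-k_1},2^{-k_0}]$. Attach independent signs to the pairs consisting of an index $k$ and a closed $u$-ball of radius $2^{-k}$. Let $\epsilon_k(x)$ be the sign of the ball containing $x$, and put $\phi_0=\frac14\sum_{k=k_0}^{k_1}2^{-k}\epsilon_k$ on $U$. If $2^{-k}<u(x,z)\le2^{1-k}$, then
$$
|\phi_0(x)-\phi_0(z)|\le2^{-k}\le\rho(x,z),\qquad
\E(\phi_0(x)-\phi_0(z))^2\ge u(x,z)^2/32 .
$$
Extend $\phi_0$ to $X$ by $x\mapsto\min_{z\in U}(\phi_0(z)+\rho(x,z))$. Subtract the value at $x_0$ and multiply by an independent sign. This is $\phi$.

By (T1), the Gaussian vector $G$ on $F$ with the covariance of $\phi$ has $\E\osc_FG\ge c\gamma_2(F,\rho)$. The $L_1$ and $L_2$ norms of a Gaussian seminorm are comparable, so the Paley--Zygmund inequality and the finite-dimensional CLT give (2.1). $\Box$

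{\bf Lemma 2.2.} {\it Let $\mu$ be a finitely supported measure on $X$ with total mass in $[1/2,1]$, and let $n\ge2$ be real. There is a subset $T$ of the support with $1\le|T|\le n$ such that}
$$
\mu\{t:\ 5d(x,t)<d(x,T)\}\le1/n\qquad\mbox{for all }x\in X. \eqno(2.2)
$$

{\bf Proof.} For $t$ in the support let $R(t)$ be the least radius with $\mu(\cB(t,R(t)))\ge1/n$. Go through the support in order of increasing $R$, and keep a point if its ball is disjoint from the balls already kept. The resulting set $T$ has $|T|\le n$, and $d(t,T)\le2R(t)$ on the support.

Put $r=d(x,T)$. If the set in (2.2) contains a point $t$ of the support, then $2R(t)\ge d(t,T)>4r/5$. The set then lies in $\cB(t,2r/5)$, whose mass is less than $1/n$. $\Box$

For finite $F\subset X$ define
\begin{align*}
\mathsf M(F)&=\sup\{\E\osc_F\eta_n:\ (\xi_k)\in\cM(\psi),\ n\ge1\},\\
\mathsf S(F)&=\sup\{\E\osc_FY:\ [Y]_\Psi\le1\},\\
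\mathsf G(F)&=\sup\{\E\gamma_2(F,\rho):\ \rho\mbox{ simple},\ [\rho]_\psi\le1\}.
\end{align*}
All fields and semi-distances here are defined on the whole of $X$. Clearly $\mathsf S(F)<\infty$. Simple fields suffice in $\mathsf S(F)$, as one sees by conditioning $Y-Y(x_0)$ on finite $\sigma$-fields.

The next statement is the main step. We split a field into localized bumps, with one family for each range $p_j\le p\le p_{j+1}$ of moments. Each point meets a bump so rarely that $e^{cp_j}$ copies can be superposed at no cost in the moments. In $\gamma_2$ these copies produce the factor $\sqrt{p_j}$. The penalized maximizers used below are in the spirit of van Handel's interpolation method \cite{vH}. Random distances of conditionally Gaussian fields are familiar from the theory of stable processes \cite{MP}.

{\bf Proposition 2.1.} {\it Put $p_j=2^{20j}$, and let $l\ge3$ satisfy $p_l<B$. Let $F\subset X$ be finite and let $Y$ be a simple field with $[Y]_\Psi\le1$. There are a simple random semi-distance $\rho$ on $X$ and a number $A$ such that
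$$
\E\rho(x,z)^p\le e^{-p_l/2}\,(\psi(p)d(x,z))^p\qquad(2\le p<B), \eqno(2.3)
$$
$$
\E\max_FY\le C\,\E\gamma_2(F,\rho)+2A. \eqno(2.4)
$$
Here $A\le n_l\sup_x|Y(x)|_2$, where $n_l$ depends only on $l$ and $\psi$. If $Y$ vanishes at a fixed point of $F$, then also $A\le2e^2\sqrt{p_l}\ \mathsf G(F)$.}

{\bf Proof.}

{\bf 0.} \emph{Parameters.} For $j\ge1$ with $p_j<B$, let $-s_j$ be a subgradient at $1/p_j$ of the convex non-increasing function $u\mapsto\log\psi(1/u)$. The numbers $s_j$ are non-negative and non-decreasing, and
$$
a_j:=\psi(p_j)e^{s_j/p_j}=\min_p\ \psi(p)e^{s_j/p}. \eqno(2.5)
$$
Put
$$
\lambda_j=\sqrt{p_j}\,a_j,\qquad n_j=e^{s_j+p_j},\qquad\theta_j=e^{-s_j-2p_j}.
$$
The $a_j$ are non-decreasing, so $\lambda_{j+1}\ge2^{10}\lambda_j$. We record two facts about a random variable $W\ge0$.

($\alpha$) If $W\le a_j$ and $|W|_p\le\psi(p)$ for $2\le p\le p_j$, then $\|W\|_\psi\le1$. Indeed, for $p>p_j$, by (2.5),
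$$
\E W^p\le a_j^{p-p_j}\psi(p_j)^{p_j}=a_j^pe^{-s_j}\le\psi(p)^p.
$$

($\beta$) If $\|W\|_\psi\le1$ and $\Pp(W\ne0)\le2/n_j$, then $\E W^p\le2e^{p-p_j}\psi(p)^p$ for $2\le p<B$. This is trivial for $p\ge p_j$. For $p<p_j$ it follows from (2.5) and H\"older's inequality:
$$
\E W^p\le\psi(p_j)^p(2/n_j)^{1-p/p_j}\le2a_j^pe^{-s_j}e^{p-p_j}.
$$
We also apply these facts to measures of mass less than one, adding an atom on which $W=0$.

{\bf 1.} \emph{A tree.} Let $\tau\in F$ be a point where $Y$ attains its maximum over $F$. If $B<\infty$, let $J$ be the first index with $p_J\ge B$. If $B=\infty$, take $J>l$ so large that every atom of $\tau$ has probability at least $2\theta_J$. Let $T_J$ be the set of these atoms, and put
$$
\mu_J(t)=\tfrac12\Pp(\tau=t),\qquad y_t=\E(Y\mid\tau=t)\qquad(t\in T_J).
$$
We define $T_j$, $\mu_j$ and functions $y_u$, $u\in T_j$, for $j=J-1,\dots,l$. A point lying in several $T_j$ counts as a different vertex at each level.

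Let $T_j\subset T_{j+1}$ be given by Lemma 2.2 for $\mu_{j+1}$ and $n_j$. For $t\in T_{j+1}$ put
$$
V_t(x)=\max_{u\in T_j}\,[\,y_t(u)-128\lambda_jd(x,u)\,].
$$
The \emph{parent} $\pi t\in T_j$ is a maximizer for $x=t$. For $u\in T_j$ put
$$
\mu_j(u)=\theta_j+\sum_{\pi t=u}\mu_{j+1}(t),\qquad
y_u=\frac1{\mu_j(u)}\sum_{\pi t=u}\mu_{j+1}(t)\,y_t .
$$
This step adds mass at most $n_j\theta_j=e^{-p_j}$, so all total masses stay in $[1/2,1]$.

Write $Z_t(x,z)=|y_t(x)-y_t(z)|/d(x,z)$, with $Z_t(x,x)=0$. Jensen's inequality gives at every level
$$
\sum_{t\in T_j}\mu_j(t)Z_t(x,z)^p\le\Psi(p)^p,\qquad
\sum_{t\in T_j}\mu_j(t)|y_t(x)|\le\E|Y(x)|. \eqno(2.6)
$$
If $p_j<B$, the atoms of $\mu_j$ are at least $\theta_j$, and therefore
$$
Z_t(x,z)\le\Psi(p_j)\theta_j^{-1/p_j}=e^2\lambda_j\qquad(t\in T_j). \eqno(2.7)
$$
Put
$$
A_j=\sum_{t\in T_j}\mu_j(t)y_t(t),\qquad
\Delta_j=\sum_{t\in T_{j+1}}\mu_{j+1}(t)d(t,\pi t).
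$$
Then $2A_J=\E\max_FY$, and $A_j=\sum_{t\in T_{j+1}}\mu_{j+1}(t)y_t(\pi t)$ for $j<J$.

We take $A=A_l$. The first bound on $A$ follows from (2.6) and $|T_l|\le n_l$. For the second, let $Y'$ equal $y_t$ with probability $\mu_l(t)$, and $0$ with the remaining probability. By (2.6), (2.7) and ($\alpha$), $[Y']_\psi\le e^2\sqrt{p_l}$. If $Y$ vanishes at a point of $F$, so does $Y'$. Using the semi-distance $|Y'(x)-Y'(z)|$ we then get $A\le\E\osc_FY'\le2e^2\sqrt{p_l}\,\mathsf G(F)$.

{\bf 2.} \emph{Bumps.} Fix $l\le j<J$. Let $r(x)=d(x,T_j)$, and let $x'$ be a point of $T_j$ nearest to $x$. For $t\in T_{j+1}$ define
$$
\chi_t(x)=\Big(1-\frac{5d(x,t)}{r(x)}\Big)_+,\qquad g_t=(y_t-V_t)_+,\qquad f_t=\chi_tg_t,
$$
with $\chi_t=0$ on $T_j$. By (2.2), the set $E_x=\{t:\chi_t(x)>0\}$ has $\mu_{j+1}(E_x)\le1/n_j$. Taking $u=x'$ in the definition of $V_t$ gives
$$
g_t(x)\le r(x)\,(Z_t(x,x')+128\lambda_j). \eqno(2.8)
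$$
Hence, by (2.6) and H\"older's inequality with exponent $p_j$,
$$
\sum_t\mu_{j+1}(t)f_t(x)\le(e+128)\,\lambda_j\,r(x)/n_j. \eqno(2.9)
$$

We have $f_t(t)\ge y_t(t)-V_t(t)$. Indeed, either $\chi_t(t)=1$, or $r(t)=0$ and the right side is non-positive. By the choice of $\pi t$,
$$
\sum_t\mu_{j+1}(t)f_t(t)\ge A_{j+1}-A_j+128\lambda_j\Delta_j. \eqno(2.10)
$$

The function $r\chi_t=(r-5d(\cdot,t))_+$ is $6$-Lipschitz, so $r(x)|\chi_t(x)-\chi_t(z)|\le7d(x,z)$. The function $V_t$ is $128\lambda_j$-Lipschitz. Also
$$
|f_t(x)-f_t(z)|\le g_t(x)|\chi_t(x)-\chi_t(z)|+|g_t(x)-g_t(z)|.
$$
With (2.8) this yields
$$
\frac{|f_t(x)-f_t(z)|}{d(x,z)}\le\big(7Z_t(x,x')+Z_t(x,z)+2^{10}\lambda_j\big)\,{\bf 1}_{E_x\cup E_z}(t). \eqno(2.11)
$$
If $p_{j+1}<B$, then (2.7) shows that $f_t$ is $61\lambda_{j+1}$-Lipschitz.

For $p\le p_{j+1}$, $p<B$, the $L_p(\mu_{j+1})$ norm of (2.11) is, by (2.5) and (2.6), at most
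$$
8\Psi(p)+\sqrt{p_{j+1}}\,a_j(2/n_j)^{1/p}\le9\sqrt{p_{j+1}}\,\psi(p).
$$
So the left side of (2.11), divided by $61\sqrt{p_{j+1}}$, has $\psi$-norm at most one. This follows from ($\alpha$) if $p_{j+1}<B$, and is immediate otherwise. By ($\beta$), with $\kappa_j=61e\sqrt{p_{j+1}}$,
$$
\sum_t\mu_{j+1}(t)|f_t(x)-f_t(z)|^p\le2e^{-p_j}(\kappa_j\psi(p)d(x,z))^p\qquad(2\le p<B). \eqno(2.12)
$$

{\bf 3.} \emph{Branching paths.} Consider the following random path in the tree. It starts at $u\in T_l$ with probability $\mu_l(u)$, and is empty with the remaining probability. From $u\in T_j$, $j<J$, it moves to a child $t$ with probability $\mu_{j+1}(t)/\mu_j(u)$, and stops with the remaining probability. Thus it visits $t\in T_j$ with probability $\mu_j(t)$.

Let $M_j=2^{p_{j-2}}$. Take a set $I$ of $M_J$ indices and successively finer partitions $\cP_l,\dots,\cP_J$ of $I$, where $\cP_j$ has $M_j$ classes of equal size. Run one path for each $i\in I$, coupled as follows. The paths in one class of $\cP_j$ make the step to level $j$ together. Different classes make this step independently, given the past. Each path then has the law described above.

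Let $\zeta_i\in F$ be the end point of path $i$, or a fixed point of $F$ if the path is empty. Put $f_j^i=f_t$ if path $i$ visits $t\in T_{j+1}$, and $f_j^i=0$ if it does not reach that level. Define
$$
\rho(x,z)=\max_{l\le j<J}\ \max_{i\in I}\ |f_j^i(x)-f_j^i(z)|/\kappa_j .
$$
The function $f_j^i$ depends only on the $\cP_{j+1}$-class of $i$. Since $\sum_{j\ge l}2M_{j+1}e^{-p_j}\le e^{-p_l/2}$, (2.12) gives (2.3).

{\bf 4.} \emph{Removing overlaps.} Put
$$
h_j^i=\Big(f_j^i-\max_{i'}f_j^{i'}\Big)_+,
$$
where $i'$ runs over the indices outside the $\cP_j$-class of $i$. We claim that for every $i$
$$
\E\sum_{j=l}^{J-1}h_j^i(\zeta_i)\ge A_J-A_l. \eqno(2.13)
$$

Let $i'$ be such an index. Given the history up to level $j-1$, the paths $i$ and $i'$ continue independently. So, conditionally on path $i$, path $i'$ visits $t'\in T_{j+1}$ with probability at most $\mu_{j+1}(t')/\theta_{j-1}$. (For $j=l$ the two paths are independent, and $\theta_{l-1}\le1$.) If path $i$ visits $t\in T_{j+1}$, then by (2.9) the conditional mean of $\max_{i'}f_j^{i'}(t)$ is at most
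$$
\frac{131M_{j+1}}{\theta_{j-1}n_j}\,\lambda_j\,d(t,T_j)
\le131e^{3p_{j-1}-p_j}\lambda_j\,d(t,T_j)\le\lambda_j\,d(t,\pi t).
$$

It remains to pass from $t$ to $\zeta_i$. If $j+1=J$, these points coincide. If $j+1<J$, the function $h_j^i$ is $122\lambda_{j+1}$-Lipschitz, and the expected length of the path beyond level $j+1$ is $\sum_{j<k<J}\Delta_k$. With (2.10) we obtain
$$
\E h_j^i(\zeta_i)\ge A_{j+1}-A_j+127\lambda_j\Delta_j-122\sum_{j<k<J}\lambda_{j+1}\Delta_k .
$$
Now sum over $j$. Since $122\sum_{l\le j<k}\lambda_{j+1}\le123\lambda_k$, each $\Delta_k$ has a non-negative coefficient. This proves (2.13).

{\bf 5.} \emph{Comparison with $\gamma_2$.} Fix an outcome, and sets $U_k$ that are optimal for $\gamma=\gamma_2(F,\rho)$. Define $k_j$ by $2^{k_j}=p_{j-2}/2$. Then $|U_{k_j}|\le\sqrt{M_j}$ and $\kappa_j\le C2^{k_j/2}$.

At any point of $X$, the indices $i$ with $h_j^i>0$ lie in a single class of $\cP_j$. So $h_j^i$ vanishes on $U_{k_j}$ for all $i$ except a proportion at most $M_j^{-1/2}$. When it vanishes there, the definition of $\rho$ gives
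$$
h_j^i(\zeta_i)\le2\kappa_j\,\rho(\zeta_i,U_{k_j}).
$$
For the exceptional $i$ we use $h_j^i(\zeta_i)\le f_j^i(\zeta_i)\le2\kappa_j\gamma$, which holds because $f_j^i=0$ on $T_j\subset F$. Therefore
$$
\frac1{|I|}\sum_{i\in I}\sum_jh_j^i(\zeta_i)\le C\gamma+2\gamma\sum_j\kappa_jM_j^{-1/2}\le C'\gamma
$$
with an absolute constant $C'$. Together with (2.13) this proves (2.4). $\Box$

{\bf Theorem 2.1.} {\it There are absolute constants $C,C'$ such that for every $X$, every $\psi$ as in {\bf B} and every finite $F\subset X$,}
$$
\mathsf M(F)\le\mathsf S(F)\le C\,\mathsf G(F)\le C'\,\mathsf M(F).
$$

{\bf Proof.} The first inequality follows from (1.3).

For the second, let $Y$ be simple with $[Y]_\Psi\le1$. If $B\le p_3$, use $\rho(x,z)=|Y(x)-Y(z)|/\sqrt{p_3}$. Otherwise apply Proposition 2.1 with $l=3$ to $\pm(Y-Y(x_1))$, where $x_1\in F$.

For the third, let $\rho$ be simple with $[\rho]_\psi\le1$. Draw $\rho$ once, and then draw conditionally independent fields $\phi_k$ from Lemma 2.1. They are conditionally symmetric and $[\phi_k]_\psi\le1$, so they form a sequence in $\cM(\psi)$. By (2.1), $\mathsf M(F)\ge c_0^2\,\E\gamma_2(F,\rho)$. $\Box$

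\section{Uniform CLT for martingales: the criterion.}

Introduce the non-decreasing function
$$
\omega(\eps)=\sup\{\E\|Y\|:\ Y\mbox{ simple},\ [Y]_\Psi\le1,\ \sup_x|Y(x)|_2\le\eps\}\in[0,\infty].
$$

{\bf Lemma 3.1.} {\it If $\omega(0+)=0$, then $X$ is $\Psi$-regular.}

{\bf Proof.} Let $Y(x_0)=0$ and $[Y]_\Psi\le1$, and let $F$ be a finite $\eps$-net. The vector $Y|_F$ is bounded in some $L_p$, $p>2$, uniformly in $Y$. Partition $\mathbb R^F$ into small cubes filling a large cube, and the complement of the large cube. This can be done with $K_\eps$ cells, independently of $Y$, so that the $\sigma$-field $\mathcal G$ generated by the cell of $Y|_F$ satisfies $|Y(t)-\E(Y(t)\mid\mathcal G)|_2\le\eps$ on $F$.

The field $Y^\eps=\E(Y\mid\mathcal G)$ is simple, $[Y^\eps]_\Psi\le1$, and $\sup_x|Y(x)-Y^\eps(x)|_2\le3\eps$. On an atom of probability $\beta$ its Lipschitz constant is at most $\sqrt2/\beta$, so the mean Lipschitz constant is at most $\sqrt2K_\eps$.

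For $\eps'\le\eps$ we have $\E\|Y^\eps-Y^{\eps'}\|\le2\omega(3\eps)$. Hence $Y^\eps$ converges in $L_1(\Omega;C(X))$ to a modification of $Y$, and
$$
\E\,w(Y,\delta)\le4\omega(3\eps)+\sqrt2K_\eps\delta .
$$
This bound does not depend on $Y$, and tightness follows. $\Box$

{\bf Lemma 3.2.} {\it Suppose that $\omega(0+)>0$. There is $b>0$ such that for every $\eps\in(0,1)$ there are a finite $F\subset X$ and a simple random semi-distance $\rho$ with
$$
[\rho]_\psi\le1,\qquad\sup_{x,z}|\rho(x,z)|_2\le\eps,\qquad\gamma_2(F,\rho)\ge b\ \mbox{ a.s.} \eqno(3.1)
$$
If $B=\infty$, one can also require}
$$
\E\rho(x,z)^p\le\eps\,(\psi(p)d(x,z))^p\quad(p\ge2),\qquad\E\diam(X,\rho)\le\eps. \eqno(3.2)
$$

{\bf Proof.}

{\bf 1.} There are constants $b_1,b_2>0$ such that for each $\delta>0$ we can find a finite $F$, a simple $Y$ and $\alpha\in(0,1]$ with
$$
[Y]_\Psi\le\alpha,\qquad\sup_x|Y(x)|_2\le\delta,\qquad\E\osc_FY\ge b_1,\qquad\alpha\,\mathsf S(F)\le b_2 .
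$$
If $\sup_F\mathsf S(F)<\infty$, this follows from $\omega(0+)>0$, with $\alpha=1$. Otherwise take $F$ with $\mathsf S(F)$ large, and multiply a nearly extremal simple field vanishing at $x_0$ by $\alpha=1/\mathsf S(F)$.

{\bf 2.} If $B<\infty$, take $\delta=\eps/2$ and $\rho_0(x,z)=|Y(x)-Y(z)|/\sqrt B$.

If $B=\infty$, fix a large $l$, and then $\delta$ with $2n_l\delta\le b_1/4$. Changing the sign of $Y$ if necessary, assume $\E\max_FY\ge b_1/2$. Apply Proposition 2.1 to $Y/\alpha$ and multiply the resulting semi-distance by $\alpha$. This gives $\rho_0$ with
$$
\E\rho_0(x,z)^p\le e^{-p_l/2}(\alpha\psi(p)d(x,z))^p. \eqno(3.3)
$$
In both cases $\gamma=\gamma_2(F,\rho_0)$ satisfies $\E\gamma\ge3b$, where $b>0$ does not depend on $\eps$ or $l$.

{\bf 3.} There is $t>0$ such that $\beta=\Pp(\gamma>t)$ satisfies $t\sqrt\beta\ge b$. Otherwise we would have $\E\gamma\le\int_0^\infty\min(1,b^2/t^2)\,dt=2b$. Let $\rho$ have the law of $\sqrt\beta\,\rho_0$ conditioned on $\{\gamma>t\}$. Then $\gamma_2(F,\rho)\ge b$ a.s., and $\E\rho(x,z)^p\le\E\rho_0(x,z)^p$ for $p\ge2$. This gives (3.1) when $B<\infty$. When $B=\infty$ and $l$ is large, it gives (3.1) and the first part of (3.2).

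{\bf 4.} Let $B=\infty$. Since $e^{-p_l/(2p)}\le\sqrt{p/p_l}$, (3.3) implies $[\rho]_\Psi\le\alpha/\sqrt{p_l}$. Apply the definition of $\mathsf S(F)$ to the field $\rho(x_1,\cdot)$, where $x_1\in F$. We get $\E\diam(F,\rho)\le2b_2/\sqrt{p_l}$, which is at most $\eps$ for large $l$. Finally replace $\rho$ by $\min(\rho,\diam(F,\rho))$. This does not change it on $F$. $\Box$

{\bf Theorem 3.1.} {\it For every compact metric space $X$ and every $\psi$ as in {\bf B}, the following are equivalent.

{\rm(a)} $X$ is $\Psi$-regular, where $\Psi(p)=\sqrt p\,\psi(p)$.

{\rm(b)} For every sequence in $\cM(\psi)$, the fields $\eta_n$ have continuous modifications whose laws are tight in $C(X)$.

{\rm(c)} The CLT holds for every sequence in $\cM(\psi)$ with Lipschitz paths for which the finite-dimensional laws of $\eta_n$ converge to those of a non-zero continuous Gaussian field.

{\rm(d)} $\omega(0+)=0$.

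If $B=\infty$ and $\psi$ is unbounded, these are also equivalent to:

{\rm(e)} The CLT holds for every strictly stationary ergodic $C(X)$-valued sequence in $\cM(\psi)$.}

{\bf Proof.}

{\bf 1.} Lemma 3.1 is the implication (d)$\Rightarrow$(a). For (a)$\Rightarrow$(b), apply (1.3) to $\eta_n-\eta_n(x_0)$ and note that $\eta_n(x_0)$ is bounded in $L_2$. Clearly (b) implies (c). It also implies (e), since square integrable stationary ergodic m.d.\ satisfy the finite-dimensional CLT by the Billingsley--Ibragimov theorem (see \cite{HH}).

From now on assume $\omega(0+)>0$. We construct counterexamples to (c) and (e).

{\bf 2.} \emph{Failure of} (c). Take $(F_m,\rho_m)$ from Lemma 3.2 with $\eps=2^{-m}$. Divide time into blocks $N_{m-1}<k\le N_m$, which will be independent. In block $m$ draw $\rho_m$ once, and then draw conditionally independent fields $\phi_k$ from Lemma 2.1 for $(F_m,\rho_m)$. Put $\xi_k=\phi_k+\epsilon_k$, where the $\epsilon_k$ are further independent signs, not depending on $x$. These are m.d.\ with Lipschitz paths and $[\xi_k]_\psi\le1$.

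Each $\xi_k$ is bounded. By (2.1) we can therefore choose the $N_m$ successively so large that
$$
\Pp(\osc_X\eta_{N_m}\ge c_0b/2)\ge c_0. \eqno(3.4)
$$
On the other hand, $\sup_x\E\phi_k(x)^2\to0$ by (3.1). So the finite-dimensional laws of $\eta_n$ converge to those of a field that is constant in $x$ and standard normal. The CLT would force $\osc_X\eta_n\to0$ in probability, contrary to (3.4).

{\bf 3.} \emph{A stationary sequence.} Let $B=\infty$ and let $\psi$ be unbounded. Put $r_1=2$. Given $r_m$, take $(F_m,\rho_m)$ satisfying (3.1) and (3.2) with $\eps=2^{-mr_m}$, and a constant $L_m$ with $\rho_m\le L_md$. Then choose $r_{m+1}\ge r_m+1$ with $\psi(r_{m+1})\ge L_1+\dots+L_m$. We have
$$
\sum_{i\ge1}|\rho_i(x,z)|_p\le3\psi(p)d(x,z)\qquad(p\ge2). \eqno(3.5)
$$
Indeed, let $r_m\le p<r_{m+1}$. The terms with $i<m$ add up to at most $\psi(r_m)d(x,z)$. The term $i=m$ is at most $\psi(p)d(x,z)$. Each term with $i>m$ is at most $2^{-i}\psi(p)d(x,z)$, by (3.2).

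Choose $N_m$ so that (2.1) holds at $n=N_m$ for $F_m$ and every value of $\rho_m$. Let $(\rho_{m,k})_k$ be the stationary Markov chain which at each step, with probability $1/(2N_m)$, is replaced by a fresh copy of $\rho_m$, and otherwise stays unchanged. Given this chain, draw independent fields $\phi_{m,k}$ from Lemma 2.1 for $(F_m,\rho_{m,k})$. Do this independently for all $m$, and put
$$
\xi_k=\frac13\sum_{m\ge1}\phi_{m,k}.
$$
By (3.2), $\E\|\phi_{m,k}\|\le2^{-m}$, so the series converges in $C(X)$ a.s. Conditional symmetry makes the $\xi_k$ m.d., and (3.5) gives $[\xi_k]_\psi\le1$.

Each $(\rho_{m,k},\phi_{m,k})_k$ is a stationary finite Markov chain with positive transition probabilities, hence is mixing. A countable product of mixing systems is mixing. So $(\xi_k)$ is stationary and ergodic.

{\bf 4.} \emph{Failure of} (e). Let $H_m=N_m^{-1/2}\sum_{k\le N_m}\phi_{m,k}$. With probability at least $1/2$, chain $m$ is not refreshed up to time $N_m$. Hence $\Pp(\osc_XH_m\ge c_0b)\ge c_0/2$.

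Fix $\delta>0$ and a finite $\delta$-net $F$. Then $\osc_XH_m\le2w(H_m,\delta)+2\max_F|H_m|$, and the last term tends to zero in $L_2$ by (3.1). Thus
$$
\liminf_m\ \Pp\big(w(H_m,\delta)\ge c_0b/4\big)\ge c_0/2 .
$$
The field $3\eta_{N_m}-H_m$ is symmetric and independent of $H_m$, and $w(\cdot,\delta)$ is a seminorm. Therefore
$$
\liminf_m\ \Pp\big(w(3\eta_{N_m},\delta)\ge c_0b/4\big)\ge c_0/4 .
$$
This holds for every $\delta>0$, so $(\eta_n)$ is not tight. $\Box$

{\bf Remark 3.1.} Both counterexamples satisfy $[\xi_k]_\psi\le1$ for every $k$, and $\sup_{k,x}\|\xi_k(x)\|_\psi<\infty$. So the criterion does not change if (1.1) is replaced by the stronger increment condition used in \cite{Sir}.

\section{The criterion in entropy and majorizing measure terms.}

For $N\ge1$ and $u>0$ put
$$
v(N)=\inf_{2\le p<B}N^{1/p}\sqrt p\,\psi(p),\qquad
\Phi(u)=\sup_{2\le p<B}\,(u/\Psi(p))^p,
$$
and let $v(\infty)=\infty$. Then $u^2/2\le\Phi(u)<\infty$, and $\Phi(tu)\ge t^2\Phi(u)$ for $t\ge1$. Also $\Phi(u)>N$ exactly when $u>v(N)$. For variables of $\Psi$-norm at most one,
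$$
\E\max_{i\le N}|Z_i|\le v(N),\qquad\E(|Z|-u)_+\le u/\Phi(u). \eqno(4.1)
$$
The second bound follows from $(|Z|-u)_+\le u(|Z|/u)^p$.

We consider the entropy condition
$$
\int_0^Dv(N(\eps))\,d\eps<\infty, \eqno({\rm E})
$$
and the existence of a Borel probability measure $m$ on $X$ with
$$
\lim_{\delta\to0}\ \sup_{x\in X}\int_0^\delta v\Big(\frac1{m(\cB(x,\eps))}\Big)d\eps=0. \eqno({\rm M})
$$
Since $\sqrt p\le p/\log p$, condition (1.2) implies (E).

{\bf Theorem 4.1.} {\it Let $\psi$ be as in {\bf B}.

{\rm(i)} Each of {\rm(E)} and {\rm(M)} implies statements {\rm(a)--(e)} of Theorem 3.1.

{\rm(ii)} If $B=\infty$ and $\psi(p)\le\exp(e^{\sigma p})$ for some $\sigma>0$ and all $p\ge2$, then {\rm(M)} is equivalent to {\rm(a)--(d)}.

{\rm(iii)} Let $\mathcal N:(0,1]\to[1,\infty)$ be non-increasing, with $\int_0^1v(\mathcal N(\eps))\,d\eps=\infty$. Then {\rm(a)--(d)} fail on some compact ultrametric space with $N(\eps)\le\mathcal N(\eps)$ for all $\eps\le1$.}

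{\bf Proof.} By Theorem 3.1 and step 1 of its proof, it suffices in each case to decide whether $\omega(0+)=0$. In steps 1 and 2, $Y$ is simple, $[Y]_\Psi\le1$ and $\sup_x|Y(x)|_2\le\eps$.

{\bf 1.} \emph{Sufficiency of} (E). Link each point of a minimal $2^{-k}$-net to a nearest point of a minimal $2^{1-k}$-net. By (4.1),
$$
\E\|Y\|\le N(2^{-l})\,\eps+\sum_{k>l}2^{1-k}v(N(2^{-k})).
$$
Let $\eps\to0$, and then $l\to\infty$.

{\bf 2.} \emph{Sufficiency of} (M). For $k\ge1$ let $U_k$ be a list of $\nu_k=\lceil\Phi(4^k)\rceil\le2\Phi(4^k)$ points with law $m$. All these points are independent of each other and of $Y$, and $\E'$ denotes the mean over them. Put
$$
b_k(x)=\E'd(x,U_k)=\int_0^D\big(1-m(\cB(x,r))\big)^{\nu_k}dr,\qquad
\beta_l=\sup_x\sum_{k\ge l}4^kb_k(x).
$$

We first show that $\beta_l\to0$. Let $0<s\le1$ and $V=2v(1/s)$. Then $s\Phi(4^k)\ge(4^k/V)^2$ whenever $4^k\ge V$, so $\sum_k4^ke^{-s\nu_k}\le Cv(1/s)$. Hence the range $r\le\delta$ contributes to $\beta_l$ at most $C$ times the supremum in (M). Condition (M) forces $m$ to have full support, so $m(\cB(x,\delta))$ is bounded below in $x$. The contribution of $r>\delta$ therefore tends to zero as $l\to\infty$.

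Fix $x$ and $L>l$. Put $x_{L+1}=x$, and for $k=L,\dots,l$ let $x_k=\pi_kx_{k+1}$, where $\pi_k$ is the nearest point map onto $U_k$. The numbers $e_k=d(x,x_k)$ satisfy $e_k\le2e_{k+1}+d(x,U_k)$. Thus
$$
\sum_{k=l}^{L-1}4^{k+1}d(x_{k+1},x_k)\le5\sum_{k=l}^L4^ke_k\le10\sum_{k\ge l}4^kd(x,U_k).
$$
Let
$$
R_k=\sum_{t\in U_{k+1}}\big(|Y(t)-Y(\pi_kt)|-4^{k+1}d(t,\pi_kt)\big)_+ .
$$
By (4.1), $\E\E'R_k\le8\cdot4^k\int b_k\,dm$. As $Y$ is Lipschitz, $\E'|Y(x)-Y(x_L)|\to0$ when $L\to\infty$. Summing along the chain, we get for every $x$
$$
|Y(x)|\le\E'\sum_{t\in U_l}|Y(t)|+10\beta_l+\sum_{k\ge l}\E'R_k .
$$
So $\omega(\eps)\le\nu_l\eps+18\beta_l$, and $\omega(0+)=0$.

{\bf 3.} \emph{Necessity of} (M): \emph{growth of $\Phi$.} Assume the hypotheses of (ii) and $\omega(0+)=0$. Increasing $\sigma$, we may assume $\Psi(p)\le\exp(e^{\sigma p})$. The supremum defining $\Phi(u)$ is attained at some $p(u)$, and hence $v(\Phi(u))\le u$.

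For large $u$ let $p'=\sigma^{-1}\log(\frac12\log u)$. Then $u^{p'/2}\le\Phi(u)\le u^{p(u)}$, so $p(u)\ge p'/2$. Since $\Phi(4^au)\ge4^{ap(u)}\Phi(u)$, there are integers $a\ge1$ and $k_0\ge2$ such that
$$
K_k:=\Phi(4^{k+a})\ge4k^2\,\Phi(4^k)\qquad(k\ge k_0). \eqno(4.2)
$$

{\bf 4.} \emph{Necessity of} (M): \emph{test fields.} Let $\tau$ have a finitely supported law $\mu$, and let $T_k$ be given by Lemma 2.2 for $\mu$ and $K_k$. For $k_0\le l\le L$ put
$$
Y(x)=\sum_{k=l}^L4^k\big(d(x,T_k)-5d(x,\tau)\big)_+ .
$$
Fix $x,z$. Let $R$ be the largest $4^k$ whose term is non-zero at $x$ or at $z$, with $R=0$ if there is none. By (2.2) and (4.2),
$$
\E R^p\le\sum_{k\ge l}2\cdot4^{kp}/K_k\le\Psi(p)^p/l .
$$
Also $|Y(x)-Y(z)|\le8R\,d(x,z)$ and $Y(x)\le\frac43DR$. Hence
$$
\sum_{k=l}^L4^k\int d(x,T_k)\,d\mu(x)=\E Y(\tau)\le8\,\omega(D/\sqrt l). \eqno(4.3)
$$

{\bf 5.} \emph{Necessity of} (M): \emph{the measure.} Choose $k_0\le l_1<l_2<\dots$ with $8\omega(D/\sqrt{l_i})\le2^{-i}$. Let $F_i$ be a finite net of mesh $2^{-i}4^{-l_{i+1}}$. Inequality (4.3) holds for every probability $\mu$ on $F_i$. The minimax theorem for finite games therefore gives random non-empty sets $T_k\subset F_i$, $l_i\le k<l_{i+1}$, with $|T_k|\le K_k$, such that $b_k(x)=\E\,d(x,T_k)$ satisfies
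$$
\sum_{l_i\le k<l_{i+1}}4^kb_k(x)\le2^{-i}\qquad(x\in F_i).
$$
On the whole of $X$ this sum is at most $2^{1-i}$. So $\sup_x\sum_{k\ge l}4^kb_k(x)\to0$ as $l\to\infty$.

Let $m_k$ be the mean of the uniform distribution on $T_k$, and let $m$ be a probability measure with $m\ge\sum_{k\ge l_1}k^{-2}m_k$. By Markov's inequality and (4.2),
$$
m\big(\cB(x,2b_k(x))\big)\ge\frac1{2k^2K_k}\ge\frac1{\Phi(4^{k+2a})}.
$$
Thus the integrand in (M) is at most $4^{k+2a}$ for $\eps\ge2b_k(x)$. For every $l\ge l_1$ the integral in (M) is then at most
$$
4^{l+2a}\delta+2\cdot4^{2a+1}\sum_{k\ge l}4^kb_k(x).
$$
This proves (M).

{\bf 6.} \emph{Proof of} (iii). For $k\ge0$ let $N_k$ be the largest power of two not exceeding $\mathcal N(2^{-k})$, and let $N_{-1}=1$. Put $X=\prod_{k\ge0}\{1,\dots,N_k/N_{k-1}\}$. Let $d(x,z)=2^{-k}$ if $k$ is the first coordinate in which $x$ and $z$ differ. Then $N(\eps)\le\mathcal N(\eps)$.

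Let $\tau$ be uniform on $X$, and put
$$
Y(x)=\sum_{k=l}^L2^{-k}v(N_k)\,{\bf 1}\{d(x,\tau)<2^{-k}\}.
$$
The $k$-th indicator has $\Psi$-norm $1/v(N_k)$. It takes the same value at $x$ and $z$ if $d(x,z)<2^{-k}$. Hence $[Y]_\Psi\le4$ and $|Y(x)|_2\le2^{2-l}$. On the other hand, $v(N_k)\ge v(\mathcal N(2^{-k}))/\sqrt2$, so
$$
Y(\tau)=\sum_{k=l}^L2^{-k}v(N_k)\to\infty\qquad(L\to\infty).
$$
Therefore $\omega\equiv\infty$. $\Box$

{\bf Example 4.1.} (Exponential level.) Let $\psi(p)=(p/2)^{1/q}$, $q>0$. Then $v(N)\asymp(1+\log N)^{(2+q)/(2q)}$. The CLT holds for all stationary ergodic $C(X)$-valued sequences in $\cM(\psi)$ if and only if some probability measure $m$ satisfies
$$
\lim_{\delta\to0}\ \sup_x\int_0^\delta\Big(\log\frac1{m(\cB(x,\eps))}\Big)^{(2+q)/(2q)}d\eps=0 .
$$
The same condition is necessary and sufficient for tightness in the whole class $\cM(\psi)$.

Now take $\mathcal N(\eps)=\exp(\eps^{-2q/(2+q)})$ in Theorem 4.1(iii). On the resulting space, $\int_0^1(\log N(\eps))^\beta d\eps<\infty$ for every $0<\beta<(2+q)/(2q)$. Yet Theorem 3.1 gives a stationary ergodic sequence in $\cM(\psi)$, with continuous paths, for which $(\eta_n)$ is not tight. Its limiting Gaussian field is continuous by Dudley's theorem, because $\beta=1/2$ is allowed. The distance $\rho_q$ of \cite{Sir} is at most $d$ for this sequence. So the exponent in \cite[Theorem 2.2]{Sir} cannot be lowered.

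{\bf Example 4.2.} (Log-normal level.) Let $\psi(p)=e^{s(p-2)}$, $s>0$. Theorem 4.1(ii) applies, and for $H\ge1$
$$
v(e^H)\asymp H^{1/4}\exp(2\sqrt{sH}).
$$
Thus $H^{1/4}$ is the exact factor in front of the exponential. Condition (1.2) has $H^{1/2}/\log H$ in its place.

\section{Concluding remarks.}

Two restrictions remain. First, the necessity of (M) is proved only for $B=\infty$ and at most doubly exponential $\psi$. In the parallel Orlicz problem, majorizing measures are not always necessary; see \cite{T90}, \cite{Bed07}. For the other $\psi$, Theorems 2.1 and 3.1 still reduce the martingale problem exactly to the classical problem for a single field.

Second, the stationary counterexample needs $B=\infty$ and unbounded $\psi$. We do not know whether the criterion for stationary sequences can be strictly weaker when $B<\infty$. It would also be interesting to find the function that replaces $\sqrt p\,\psi(p)$ when the conditional covariances of the $\xi_k$ are non-random.

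\end{document}
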